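# The order of convergence of the JDSVD-V method for the largest singular triplet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JDSVD-V method of Huang and Jia projects $m$ Ritz triplets out of the correction equation, whereas the standard Jacobi–Davidson SVD (JDSVD) method projects out one. We study how this changes the order of convergence. We consider a simple largest singular value, exact inner solves, the leading Ritz value as shift, and a thick restart with at least two expansions per cycle. Once the Ritz values have identified the $m$ largest singular values, assumed separated from the others, the residual norms $\varepsilon_k$ satisfy $\limsup\varepsilon_k^{1/k^2}\le\omega$ with an explicit $\omega<1$. For $m=2$, restart dimension two and even cycle length, this bound is sharp. In every order exceeding the maximum subspace dimension, there are square matrices and open sets of starting pairs for which $\lim\varepsilon_k^{1/k^2}$ exists and is arbitrarily close to $\omega$. On these sets JDSVD-V has R-order one, while JDSVD converges cubically. The loss cannot occur if the starting pair satisfies $Av_0\parallel u_0$, in which case JDSVD-V is cubic too.

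## 1. Introduction

Let $A\in\mathbb R^{M\times N}$, $M\ge N$, have the singular triplets $(\sigma_i,u_i,v_i)$, labeled so that
$$
\sigma_1>\sigma_2\ge\dots\ge\sigma_m>\sigma_{m+1}\ge\dots\ge\sigma_N,\qquad \sigma_{m+1}>0 . \tag{1.1}
$$
We are concerned with computing $(\sigma_1,u_1,v_1)$, and we regard $\sigma_1,\dots,\sigma_m$ as a cluster.

The JDSVD method of Hochstenbach [7] expands a left and a right searching subspace by the solution of a correction equation. It converges cubically if this equation is solved exactly with the current Ritz value as shift. Huang and Jia [10] propose the variant JDSVD-V, which projects the Ritz vectors of the whole cluster out of the equation to make the inner iterations cheaper. They show that the term neglected in this way is of second order, provided that the residuals of the other $m-1$ Ritz triplets are comparable to that of the first. From this they conclude that the outer convergence is retained.

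However, the method corrects only the first Ritz triplet. Whether the others improve, and how fast, is left to numerical observation in [10]. This leads to the question of the present paper: *what is the order of convergence of JDSVD-V?*

The closest earlier work is that of Genseberger and Sleijpen [6] on enlarged projectors for the eigenvalue problem. They show that the standard and alternative equations are equivalent in certain situations, notably for exact solves from a single starting vector, and that the fast local convergence can be lost otherwise; see also [2, 3]. Wu and Pang [13] study the solvability of such equations. Huang [8] adapts JDSVD-V to Hermitian matrices, includes adaptive shifts, and reports a marginal delay when the projected Ritz vectors are inaccurate [8, Remark 3.9]. Local rates for a block method, which corrects every projected vector, are given in [4]. To our knowledge, no exact rate is known when several Ritz vectors are projected out and only one is corrected.

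We prove the following results for exact inner solves. Here $\varepsilon_k$ is the residual norm of the first Ritz triplet after $k$ outer iterations.

1. If $Av_0\parallel u_0$, the expansions do not depend on $m$, and JDSVD-V with Ritz value shifts is locally cubic (Theorems 2.1 and 3.2).
2. For an arbitrary starting pair and Ritz value shifts, $\varepsilon_k\le(\omega+o(1))^{k^2}$ with an explicit $\omega<1$. This requires that the cluster has been identified and that each restart cycle has at least two steps (Theorem 3.5).
3. For $m=2$, restart dimension two and even cycle length, neither the exponent $k^2$ nor the constant $\omega$ can be improved, even after discarding a null set of starting pairs (Theorem 4.1).
4. In the same setting with a fixed target close to $\sigma_1$, JDSVD-V can need arbitrarily many outer iterations to match one iteration of JDSVD (Corollary 4.6).

The default starting vectors in [10] are independent random vectors, so the first result does not apply to them. In that case the neglected term has two effects. It destroys the cubic convergence of the first triplet in the runs of item 3. It also steers the later corrections toward the errors of the other triplets, which then converge linearly and yield the exponent $k^2$.

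In Section 2 we review the method and establish a rank property of its residuals. In Section 3 we prove the upper bound, and in Section 4 its sharpness. Section 5 contains the conclusions.

Throughout, $\|\cdot\|$ is the 2-norm, $P_{\mathcal X}$ is the orthogonal projector onto $\mathcal X$, $\ominus$ denotes an orthogonal complement, and $\dagger$ the pseudoinverse. The distance between subspaces is $\|P_{\mathcal X}-P_{\mathcal Y}\|$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. The implied constants depend only on $A$, the restart parameters, the margins in (3.1) and (3.7) and, in Section 4, a fixed reference state.

## 2. The JDSVD-V method and its residual space

Define
$$
C=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad J=\begin{bmatrix}I&\\&-I\end{bmatrix},\qquad z_i=\frac1{\sqrt2}\begin{bmatrix}u_i\\v_i\end{bmatrix}.
$$
Then $JC=-CJ$, and $z_i$, $Jz_i$ are eigenvectors of $C$ for $\sigma_i$, $-\sigma_i$. The remaining eigenvalues are zero. We call a vector $y$ *mixed* if its upper and lower parts are both nonzero. In that case we call $\operatorname{span}\{y,Jy\}$ a *plane*.

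We identify searching subspaces $\mathcal U,\mathcal V$ of equal dimension with the $J$-invariant space $\mathcal W=\mathcal U\oplus\mathcal V$. Let $(\theta_i,\tilde u_i,\tilde v_i)$, $\theta_1\ge\theta_2\ge\cdots$, be the Ritz triplets of the standard extraction, and put
$$
x_i=\frac1{\sqrt2}\begin{bmatrix}\tilde u_i\\ \tilde v_i\end{bmatrix},\qquad r_i=Cx_i-\theta_ix_i\perp\mathcal W,\qquad \mathcal D=\operatorname{span}\{x_i,Jx_i: i\le m\}.
$$
While $\dim\mathcal U<m$, we take $\mathcal D=\mathcal W$. With the shift $\tau_k$, the $k$th outer iteration of JDSVD-V solves
$$
w\perp\mathcal D,\qquad(\tau_kI-C)w-r_1\in\mathcal D, \tag{2.1}
$$
and forms $\mathcal W^+=\mathcal W+\operatorname{span}\{w,Jw\}$. The case $m=1$ is JDSVD. Both methods start from $\mathcal W_0=\operatorname{span}\{u_0\}\oplus\operatorname{span}\{v_0\}$.

When $\dim\mathcal U$ reaches $k_{\max}$, the thick restart [10, 12] replaces $\mathcal W$ by $\operatorname{span}\{x_i,Jx_i:i\le k_{\rm new}\}$, where $k_{\rm new}\ge m$. The
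$$L=k_{\max}-k_{\rm new}$$
iterations between two restarts form a *cycle*. A restart does not change the first $m$ Ritz triplets, so $\theta_1,\dots,\theta_m$ never decrease.

We consider infinite runs without breakdown, meaning that each expansion enlarges both $\mathcal U$ and $\mathcal V$. Write
$$
\varepsilon=\|r_1\|,\qquad\delta=\max_{i\le m}\|r_i\|,\qquad\mu=\sum_{i\le m}(\sigma_i-\theta_i).
$$
A subscript $k$ on these quantities refers to $\mathcal W_k$, and a superscript $+$ to $\mathcal W^+$.

The *residual space* $\mathcal R(\mathcal W)=(I-P_{\mathcal W})C\mathcal W$ is $J$-invariant and contains all the $r_i$.

**Theorem 2.1.** *For arbitrary shifts, $\dim\mathcal R(\mathcal W_k)\le2$ for all $k$. If $Av_0\parallel u_0$, then $\dim\mathcal R(\mathcal W_k)\le1$, and the expansion of $\mathcal W_k$ is independent of $m$ whenever $\tau_k$ is not an eigenvalue of $C$.*

*Proof.* By (2.1), $Cw\in\mathcal W^++C\mathcal W$. The same holds for $CJw=-JCw$. Hence $\mathcal R(\mathcal W^+)=(I-P_{\mathcal W^+})\mathcal R(\mathcal W)$. After a restart, the residual space is spanned by some of the $r_i,Jr_i$. Its dimension therefore never increases. Initially it is at most two, and at most one if $Av_0\parallel u_0$.

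In the latter case, $\mathcal Z=(\tau_kI-C)^{-1}(\mathcal W+\mathcal R(\mathcal W))$ contains $\mathcal W$ and $w$, and has dimension at most $\dim\mathcal W+1$. Thus $\mathcal W^+=\mathcal Z+J\mathcal Z$, which does not involve $m$. ∎

The second assertion is the SVD counterpart of the equivalence in [6]. The two-dimensional residual space of the general case also occurs in the tridiagonalization of Saunders, Simon and Yip [11].

## 3. Convergence analysis of the outer iterations

From now on we assume that
$$
\theta_1>\tfrac12(\sigma_1+\sigma_2) \tag{3.1}
$$
and $\theta_1\le\tau_k\le2\sigma_1$. We choose the sign of $x_1$ so that $x_1^Tz_1>0$.

A unit vector $y$ at angle $\alpha$ to $z_1$ satisfies
$$(\sigma_1-\sigma_2)\sin^2\alpha\le\sigma_1-y^TCy\le2\sigma_1\sin^2\alpha .$$
For $y=x_1$ we also have $(\theta_1-\sigma_2)\sin\alpha\le\varepsilon\le2\sigma_1\sin\alpha$. Since $x_1$ maximizes the Rayleigh quotient over $\mathcal W$, it follows that
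$$
\varepsilon\asymp\|x_1-z_1\|\asymp\operatorname{dist}(z_1,\mathcal W),\qquad\sigma_1-\theta_1\asymp\varepsilon^2. \tag{3.2}
$$

By Ky Fan's trace inequality, $y^TCy\le\sigma_1+\sigma_2-\theta_1$ for unit $y\perp x_1$. So for $\zeta\ge\theta_1$, the compression of $\zeta I-C$ to any subspace orthogonal to $x_1$ is uniformly positive definite. In particular, (2.1) has a unique solution, and
$$
\|w\|\asymp\varepsilon,\qquad r_1^Tw\asymp\varepsilon^2. \tag{3.3}
$$

### 3.1. The error of one outer iteration

On $\mathcal D^\perp$ define
$$
\Gamma_{\mathcal D}=\sum_{i=2}^m\frac{r_ir_i^T}{\sigma_1-\theta_i}+\sum_{i=1}^m\frac{Jr_ir_i^TJ}{\sigma_1+\theta_i},\qquad S=(I-P_{\mathcal D})(\sigma_1I-C)-\Gamma_{\mathcal D}.
$$
The operator $S$ is a Schur complement of the compression of $\sigma_1I-C$ to $x_1^\perp$. Hence it is uniformly positive definite.

**Lemma 3.1.** *Let $z=z_1/(z_1^Tx_1)$. Then $z=x_1+w+y+f$, where $y\in\mathcal D$, $\|y\|\lesssim\delta\varepsilon$, $f\perp\mathcal D$ and*
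$$
Sf=\Gamma_{\mathcal D}w+(\tau_k-\sigma_1)w. \tag{3.4}
$$
*Consequently,*
$$
\varepsilon^+\lesssim\|f\|\lesssim(\delta^2+|\tau_k-\sigma_1|)\,\varepsilon. \tag{3.5}
$$

*Proof.* Let $X=[x_2,\dots,x_m,Jx_1,\dots,Jx_m]$, $\Lambda=X^TCX$ and $R=CX-X\Lambda$. Then $\Gamma_{\mathcal D}=R(\sigma_1I-\Lambda)^{-1}R^T$.

Write $z=x_1+Xc+e$ with $e\perp\mathcal D$. Projecting $(\sigma_1I-C)z=0$ onto the range of $X$ and onto $\mathcal D^\perp$ gives
$$c=(\sigma_1I-\Lambda)^{-1}R^Te,\qquad Se=r_1.$$
By (2.1), $Sw=r_1+(\sigma_1-\tau_k)w-\Gamma_{\mathcal D}w$. The decomposition follows with $y=Xc$ and $f=e-w$. Since $z-f\in\mathcal W^+$, (3.2) gives (3.5). ∎

We also need a monotonicity estimate. Let a searching space $\mathcal W'\supset\mathcal D$ have the Ritz values $\theta_i'$, and put $\Delta=\sum_{i\le m}(\theta_i'^2-\theta_i^2)$. Then
$$
\|P_{\mathcal D}Ch\|^2\le\Delta\|h\|^2\qquad\text{for all }h\in\mathcal W'\ominus\mathcal D. \tag{3.6}
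$$
To see this, let $\widetilde U=[\tilde u_1,\dots,\tilde u_m]$ and $\widetilde V=[\tilde v_1,\dots,\tilde v_m]$, and let $s,t$ be the two parts of $h$. For $t\neq0$, the singular values of $\widetilde U^TA[\widetilde V,t/\|t\|]$ are at most the $\theta_i'$. Taking the Frobenius norm gives $\|\widetilde U^TAt\|^2\le\Delta\|t\|^2$. Likewise $\|\widetilde V^TA^Ts\|^2\le\Delta\|s\|^2$, and the two bounds add up to (3.6).

**Theorem 3.2.** *Assume (3.1) and $\tau_k=\theta_1$ from some iteration on. Then $\varepsilon_k\to0$ and $\varepsilon_{k+1}/\varepsilon_k\to0$. If $m=1$ or $Av_0\parallel u_0$, then $\varepsilon_{k+1}\lesssim\varepsilon_k^3$.*

*Proof.* Apply (3.6) with $\mathcal W'=\mathcal W^+$ and $h=w$. It gives
$$|r_i^Tw|,\ |r_i^TJw|\le\sqrt{\Delta_k}\,\|w\|,\qquad i\le m.$$
Thus $\varepsilon_k\lesssim\sqrt{\Delta_k}$ by (3.3), and $\varepsilon_{k+1}\lesssim\sqrt{\Delta_k}\,\varepsilon_k$ by (3.2) and (3.4). The Ritz values are monotone and bounded, so $\Delta_k\to0$.

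If $m=1$, then $\delta=\varepsilon$, and (3.5) gives the cubic bound known from [7]. If $Av_0\parallel u_0$, then Theorem 2.1 reduces the step to the case $m=1$, because $\theta_1\in(\sigma_2,\sigma_1)$ is not an eigenvalue of $C$. ∎

### 3.2. The effect of two consecutive outer iterations

The next lemma explains why the uncorrected Ritz triplets converge. If an iteration is not quadratically convergent, then it and its successor approximately perform one inverse iteration on the whole searching space.

**Lemma 3.3.** *Let $\mathcal W\subset\mathcal W'\subset\mathcal W''$ be consecutive spaces in one cycle, generated with Ritz value shifts. Let $\varepsilon,\varepsilon',\varepsilon''$ be their residual norms. If $\varepsilon$ is sufficiently small and $\varepsilon'\ge\varepsilon^2$, then*
$$
\operatorname{dist}\big((\sigma_1I\mp C)^\dagger y,\ \mathcal W''\big)\lesssim\Big(\varepsilon+\frac{\varepsilon''}{\varepsilon'}\Big)\|y\|\qquad\text{for all }y\in\mathcal W+\mathcal R(\mathcal W).
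$$

*Proof.* Put $\mathcal R=\mathcal R(\mathcal W)$ and $Q=I-P_{\mathcal W}$. Let $K(\zeta)$ be the inverse of the compression of $\zeta I-C$ to $\mathcal W^\perp$. Since $Q(\zeta I-C)Qh=Q(\zeta I-C)h+QCP_{\mathcal W}h$, we have
$$
(\zeta I-C)h\in\mathcal W+\mathcal R\quad\Longrightarrow\quad Qh\in K(\zeta)\mathcal R. \tag{$*$}
$$
The space $\mathcal Y=K(\sigma_1)\mathcal R$ has dimension at most two by Theorem 2.1. We construct an orthonormal basis of it.

By $(*)$, the vector $y_1=Qz_1$ lies in $\mathcal Y$, and $\|y_1\|\asymp\varepsilon$. Also by $(*)$, $Qw\in\mathcal W'\cap K(\theta_1)\mathcal R$, and $Qw\ne0$ by (3.3). As $K(\sigma_1)-K(\theta_1)=O(\varepsilon^2)$, there is a unit vector $y_2\in\mathcal Y$ with $\operatorname{dist}(y_2,\mathcal W')\lesssim\varepsilon^2$.

Let $y_3=y_1-(y_2^Ty_1)y_2$. By (3.2) and $\varepsilon'\ge\varepsilon^2$,
$$
\|y_3\|\ge\operatorname{dist}(z_1,\mathcal W')-O(\varepsilon^3)\gtrsim\varepsilon',\qquad\operatorname{dist}(y_3,\mathcal W'')\lesssim\varepsilon''+\varepsilon^3.
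$$
So $y_2,\ y_3/\|y_3\|$ is an orthonormal basis of $\mathcal Y$, and both vectors lie within $O(\varepsilon+\varepsilon''/\varepsilon')$ of $\mathcal W''$.

Given $y\in\mathcal W+\mathcal R$, let $y'=y-(z_1^Ty/z_1^Tx_1)x_1$. Then $y'\perp z_1$, so $h=(\sigma_1I-C)^\dagger y'$ solves $(\sigma_1I-C)h=y'$. By $(*)$, $h\in\mathcal W+\mathcal Y$. Moreover, $(\sigma_1I-C)^\dagger(y-y')=O(\varepsilon\|y\|)$, since $(\sigma_1I-C)^\dagger z_1=0$. This proves the claim for the minus sign. Conjugation by $J$ gives the plus sign. ∎

### 3.3. An upper bound for the residual norms

Suppose that the cluster has been identified, in the sense that
$$
\theta_m>\sigma_{m+1}. \tag{3.7}
$$
Let $\mathcal E=\operatorname{span}\{z_i,Jz_i:i\le m\}^\perp$ and $P=P_{\mathcal E}$. The spectrum of $C$ on $\mathcal E$ lies in $[-\sigma_{m+1},\sigma_{m+1}]$. For $y\in\mathcal E$, write $|y|_i^2=y^T(\theta_iI-C)y$.

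**Lemma 3.4.** *Under (3.7), the following statements hold.*

*(i) $\mathcal D$ is within $O(\delta)$ of $\mathcal E^\perp$, and $\delta^2\lesssim\mu$.*

*(ii) As $\delta\to0$, $\ \mu=\sum_{i\le m}|Px_i|_i^2+o(\delta^2)=O(\delta^2)$.*

*(iii) Let a searching space contain $x_i+h_i$ for $i\le m$, where $h_i=O(\delta)$ and $(I-P)h_i=o(\delta)$. Then its value of $\mu$ is at most $\sum_{i\le m}|P(x_i+h_i)|_i^2+o(\delta^2)$.*

*Proof.* The component of $x_i$ orthogonal to $z_1,\dots,z_m$ has norm at most $\|r_i\|/(\theta_m-\sigma_{m+1})$. This gives the first part of (i).

Let $\pi_j$ be the squared norm of the projection of the $j$th eigenvector of $C$ onto $\mathcal X=\operatorname{span}\{x_1,\dots,x_m\}$. Since $\sum_j\pi_j=m$, we have
$$\mu\ge(\sigma_m-\sigma_{m+1})\sum_{j>m}\pi_j.$$
The last sum is the sum of the squared sines of the angles between $\mathcal X$ and an invariant subspace. Hence it is $\gtrsim\delta^2$, which completes (i).

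Now let the $h_i$ be as in (iii). By (i), $P_{\mathcal X}h_i=o(\delta)$. A change of basis in $\operatorname{span}\{x_i+h_i\}$ therefore makes the $h_i$ orthogonal to $\mathcal X$ while altering them by $o(\delta)$. Expanding the inverse Gram matrix, we find that the trace of $C$ compressed to this span is
$$
\sum_i\big(\theta_i+2r_i^Th_i-h_i^T(\theta_iI-C)h_i\big)+o(\delta^2).
$$
Since $Pr_i=(C-\theta_iI)Px_i$, this equals
$$
\sum_i\big(\theta_i+|Px_i|_i^2-|P(x_i+h_i)|_i^2\big)+o(\delta^2). \tag{3.8}
$$

To prove (ii), let $x_i+h_i$ be the projection of $x_i$ onto $\operatorname{span}\{z_1,\dots,z_m\}$. This choice meets the hypotheses on $h_i$. Indeed, $r_i\perp\mathcal D$ gives $(I-P)r_i=O(\delta^2)$, so the components of $x_i$ along $Jz_1,\dots,Jz_m$ are $O(\delta^2)$. For this choice (3.8) equals $\sum_{i\le m}\sigma_i$, which proves (ii). Finally, (iii) follows from (ii), (3.8) and Ky Fan's inequality. ∎

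Let $d=\lfloor L/2\rfloor$, let $T_d$ be the Chebyshev polynomial of degree $d$, and define
$$
\psi(x)=\frac{x^2}{\sigma_1^2-x^2},\qquad\varphi(x)=T_d\Big(\frac{2\psi(x)}{\psi(\sigma_{m+1})}-1\Big),\qquad\omega=\varphi(\sigma_m)^{-1/L}. \tag{3.9}
$$
For $d\ge1$ we have $|\varphi|\le1$ on $[-\sigma_{m+1},\sigma_{m+1}]$, and $\varphi$ increases on $[\sigma_{m+1},\sigma_1)$. For $\theta\in(\sigma_{m+1},\sigma_1)$, partial fractions give
$$
\frac{\varphi(x)/\varphi(\theta)-1}{x-\theta}=\sum_{j=1}^d\Big(\frac{a_j(\theta)}{(\sigma_1-x)^j}+\frac{b_j(\theta)}{(\sigma_1+x)^j}\Big), \tag{3.10}
$$
with coefficients continuous in $\theta$.

**Theorem 3.5.** *Let $m\ge2$ and $L\ge2$. Suppose that (3.1) and (3.7) hold at some iteration and that $\tau_k=\theta_1$ from then on. Then*
$$
\limsup_{k\to\infty}\varepsilon_k^{1/k^2}\le\omega<1.
$$

*Proof.* Call iteration $k$ *fast* if $\varepsilon_{k+1}<\varepsilon_k^2$. Call a cycle *ordinary* if it contains no fast iteration.

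Suppose first that there are infinitely many ordinary cycles, and take limits along them. Let $\mathcal W^0\subset\dots\subset\mathcal W^L$ be the spaces of such a cycle, and let $x_i,r_i,\delta,\mu$ refer to $\mathcal W^0$. By Theorem 3.2, the error factor in Lemma 3.3 is $o(1)$. Applying that lemma repeatedly gives
$$
\operatorname{dist}\Big(\big((\sigma_1I\mp C)^\dagger\big)^jr_i,\ \mathcal W^{2j}\Big)=o(\|r_i\|),\qquad j=1,\dots,d. \tag{3.11}
$$

We first show that $\delta\to0$. Since $z_1^Tr_i=O(\varepsilon\|r_i\|)$, we have $r_i^T(\sigma_1I-C)^\dagger r_i\gtrsim\|r_i\|^2$. By (3.11), there is a unit vector $h\in\mathcal W^L\ominus\mathcal D$ with $r_i^Th\gtrsim\|r_i\|$. Then (3.6) shows that $\sum_{i\le m}\theta_i^2$ grows by $\gtrsim\delta^2$ over the cycle. Hence $\delta\to0$, and $\theta_i\to\sigma_i$ by Lemma 3.4(ii).

Next we choose trial vectors in $\mathcal W^L$. Let $h_1$ be the first correction $w$ of the cycle. Then $(I-P)h_1=O(\delta^2)$ by Lemma 3.4(i), and $P(x_1+h_1)=O(\delta^2)$ by Lemma 3.1.

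For $i\ge2$, evaluate the right-hand side of (3.10) at $\theta=\theta_i$ and $x=C$, using pseudoinverses, and apply it to $r_i$. By (3.11), the result is within $o(\delta)$ of some $h_i\in\mathcal W^L$. Since $(I-P)r_i=O(\delta^2)$,
$$
(I-P)h_i=o(\delta),\qquad P(x_i+h_i)=\frac{\varphi(C)Px_i}{\varphi(\theta_i)}+o(\delta).
$$
By Lemma 3.4, the cycle multiplies $\mu$ by at most $\varphi(\sigma_m)^{-2}+o(1)$.

Now fix $\kappa\in(\varphi(\sigma_m)^{-2},1)$. There is a $k_0$ such that $\varepsilon_{k+1}\le\varepsilon_k\le1/2$ for $k\ge k_0$, and every ordinary cycle after $k_0$ multiplies $\mu$ by at most $\kappa$. Such a $k_0$ also exists if there are only finitely many ordinary cycles.

Let $\nu$ be the number of fast iterations among $k_0,\dots,k-1$. If $\nu\ge3\log_2k$, then $\varepsilon_k\le2^{-2^\nu}\le2^{-k^3}$. Otherwise,
$$\mu_j\lesssim\kappa^{(j-k_0)/L-\nu-2}\qquad\text{for }k_0\le j\le k.$$
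By (3.5) and Lemma 3.4(i), $\varepsilon_{j+1}\lesssim\mu_j\varepsilon_j$. Multiplying these bounds yields
$$
\log\varepsilon_k\le\frac{k^2}{2L}\log\kappa+O(k\log k).
$$
Letting $\kappa\downarrow\varphi(\sigma_m)^{-2}$ completes the proof. ∎

## 4. Sharpness of the bound

Throughout this section, $m=k_{\rm new}=2$ and $L=2d\ge2$. Except in Corollary 4.6, the first shift is a target $\tau>\sigma_1$ and all later shifts are $\theta_1$.

**Theorem 4.1.** *(i) For almost every square matrix $A$ of order $k_{\max}+1$ and every $\tau>\sigma_1$, there is a nonempty open set of starting pairs on which the limits*
$$
\lim_{k\to\infty}\varepsilon_k^{1/k^2}=\lim_{k\to\infty}\delta_k^{1/k} \tag{4.1}
$$
*exist and lie in $(0,1)$.*

*(ii) Let $N>k_{\max}$, $s_1>s_2>s_3>0$ and $\eta>0$. There is an $N\times N$ matrix with $|\sigma_i-s_i|<\eta$ for $i\le3$ for which the conclusion of (i) holds, with limits at least $\omega-\eta$.*

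*In both cases no breakdown occurs, and (3.1) and (3.7) hold for $k\ge1$.*

The first iterations of JDSVD and JDSVD-V coincide. By Theorem 3.2, JDSVD therefore converges cubically from the same starting pairs.

For the proof we derive a limiting iteration and show that it has nondegenerate periodic orbits. We then show that actual runs converge to such orbits. By orthogonal invariance, we may take $A=\operatorname{diag}(\sigma_1,\sigma_2)\oplus\widehat A$ with $\|\widehat A\|<\sigma_2$.

### 4.1. A limiting iteration

Let $B$ be the restriction of $\sigma_1I-C$ to $\mathcal E$. For $\mathcal T\subset\mathcal E$ and $\zeta\in\{\sigma_1,\sigma_2\}$, let $\Pi_\zeta(\mathcal T)$ be the projector onto $\mathcal E\ominus\mathcal T$ along $(\zeta I-C)\mathcal T$. It is orthogonal in the inner product defined by $(\zeta I-C)^{-1}$ on $\mathcal E$.

The *state* of a searching space $\mathcal W$ is
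$$(\mathcal T,r,g)=\big(P(\mathcal W\ominus\mathcal D),\ Pr_1,\ Pr_2\big),$$
where $x_2$ is signed so that $x_2^Tz_2>0$. The *limiting iteration* acts on states by
$$
\begin{gathered}
\hat w=B^{-1}r,\qquad\mathcal T^+=\mathcal T+\operatorname{span}\{\hat w,J\hat w\},\qquad\Gamma=\frac{gg^T}{\sigma_1-\sigma_2}+\frac{Jgg^TJ}{\sigma_1+\sigma_2},\\
r^+=\Pi_{\sigma_1}(\mathcal T^+)\Gamma\hat w,\qquad g^+=\Pi_{\sigma_2}(\mathcal T^+)g.
\end{gathered} \tag{4.2}
$$
After every $L$ steps, $\mathcal T$ is reset to $\{0\}$. A step is *regular* if $r$ and $r^+$ are mixed and $\dim\mathcal T^+=\dim\mathcal T+2$. The map (4.2) is smooth near a regular step, and it is homogeneous in $r$ and in $g$.

**Lemma 4.2.** *Suppose that the state of $\mathcal W$, with $r$ and $g$ normalized, is sufficiently close to a fixed state whose step is regular. Let $\delta$ be sufficiently small, and assume that*
$$
\varepsilon\le\delta^2,\qquad|\tau_k-\sigma_1|\le\delta^3. \tag{4.3}
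$$
*Then the expansion does not break down. The state of $\mathcal W^+$ differs from (4.2) by $O(\delta)$ in $\mathcal T^+$, by $O(\varepsilon\delta^3)$ in $r^+$, and by $O(\delta^2)$ in $g^+$.*

*Proof.* By Lemma 3.4(i), every $y\perp\mathcal D$ satisfies $y=Py+O(\delta\|y\|)$. It also satisfies $P_{\mathcal D}Cy=O(\delta\|y\|)$. Hence $\mathcal W$ is within $O(\delta)$ of $\mathcal E^\perp\oplus\mathcal T$, and $w=\hat w+O(\delta\varepsilon)$.

By regularity, $\mathcal W^+$ is within $O(\delta)$ of $\mathcal E^\perp\oplus\mathcal T^+$. Since $(\delta^+)^2\lesssim\mu^+\le\mu\lesssim\delta^2$, the assertions on breakdown and on $\mathcal T^+$ follow. We also obtain two rules:

- If $h\in\mathcal W^+$, then $Ph$ is within $O(\delta\|h\|)$ of $\mathcal T^+$.
- If $h\perp\mathcal W^+$, then $Ph$ is within $O(\delta\|h\|)$ of $\mathcal E\ominus\mathcal T^+$.

Both $x_2$ and $x_2^+$ equal $z_2+O(\delta)$, and their Ritz values equal $\sigma_2+O(\delta^2)$. Therefore
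$$
r_2^+=r_2+(C-\sigma_2I)h+O(\delta^2),\qquad h=x_2^+-x_2\in\mathcal W^+,\quad h=O(\delta).
$$
Apply $\Pi_{\sigma_2}(\mathcal T^+)P$, and use the first rule for $h$ and the second for $r_2^+$. This gives $Pr_2^+=g^++O(\delta^2)$.

Finally, take $z$ and $f$ from Lemma 3.1. By (3.4) and (4.3), we have $f=O(\varepsilon\delta^2)$ and
$$
(C-\sigma_1I)(z-f)=(\sigma_1I-C)f=Sf+O(\delta\|f\|)=\Gamma\hat w+O(\varepsilon\delta^3).
$$
The vector $h=\|z\|x_1^+-(z-f)$ lies in $\mathcal W^+$, and $h=O(\varepsilon\delta^2)$ by (3.2) and (3.5). As $\|z\|=1+O(\varepsilon^2)$,
$$
r_1^+=\Gamma\hat w+(C-\sigma_1I)h+O(\varepsilon\delta^3).
$$
Applying $\Pi_{\sigma_1}(\mathcal T^+)P$ and the two rules gives $Pr_1^+=r^++O(\varepsilon\delta^3)$. ∎

### 4.2. Cycles of the limiting iteration

For a plane $\mathcal R\subset\mathcal E$, define
$$
\mathcal K_j(\mathcal R)=\sum_{i=1}^j\big((\sigma_1I-C)^{-i}\mathcal R+(\sigma_1I+C)^{-i}\mathcal R\big),\qquad\Psi(\mathcal R)=\big(\mathcal R+\mathcal K_d(\mathcal R)\big)\ominus\mathcal K_d(\mathcal R).
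$$
Although a single step of (4.2) is nonlinear, a whole cycle acts linearly on the directions within a plane.

**Lemma 4.3.** *Let a cycle of regular steps of (4.2) start from $(\{0\},r,g)$, where $g\in\mathcal R=\operatorname{span}\{r,Jr\}$. Denote its states by $(\mathcal T^j,r^j,g^j)$. Then*
$$
\mathcal T^L=\mathcal K_d(\mathcal R),\qquad r^L\parallel\Pi_{\sigma_1}(\mathcal T^L)B^{-d}r,\qquad g^L=\Pi_{\sigma_2}(\mathcal T^L)g.
$$
*Moreover, $g^j\in\operatorname{span}\{r^j,Jr^j\}$ for all $j$, and this plane is $\Psi(\mathcal R)$ for $j=L$.*

*Proof.* Put $\hat w^j=B^{-1}r^j$. Since $C\hat w^j=\sigma_1\hat w^j-r^j$, induction gives $C\mathcal T^j\subset\mathcal R+\mathcal T^j$ and
$$r^j,\ g^j\in(\mathcal R+\mathcal T^j)\ominus\mathcal T^j.$$
This space is $J$-invariant and has dimension at most two, so it equals $\operatorname{span}\{r^j,Jr^j\}$. It follows from (4.2) that
$$
\hat w^{j+1}\in B^{-1}(\mathcal R+\mathcal T^j)+\mathcal T^{j+1}. \tag{4.4}
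$$

We claim that $\mathcal T^{2j}=\mathcal K_j$, and that $\hat w^{2j}$ is a nonzero multiple of $y=B^{-j-1}r$ modulo $\mathcal K_j$. This is clear for $j=0$. Suppose that it holds for some $j<d$, so that $\mathcal T^{2j+1}=\mathcal K_j+\operatorname{span}\{y,Jy\}$.

Partial fractions give $B^{-1}(\mathcal R+\mathcal K_j)\subset\mathcal K_{j+1}$. By (4.4), $\mathcal T^{2j+2}\subset\mathcal K_{j+1}$. Equality holds because $\dim\mathcal T^{2j+2}=4j+4$.

Next, $B^{-1}Jy=B^{-1}(\sigma_1I+C)^{-j-1}Jr\in\mathcal K_{j+1}$. So (4.4) gives $\hat w^{2j+2}\in\mathcal K_{j+1}+\operatorname{span}\{B^{-1}y\}$. This vector is nonzero and $B$-orthogonal to $\mathcal K_{j+1}$, which proves the claim.

The formula for $r^L$ follows from the case $j=d$ and $r^L\perp\mathcal T^L$. The formula for $g^L$ holds because the $\mathcal T^j$ are nested. ∎

Now let $\widehat A=A_0\oplus A_1$, where $A_0$ has order $n=2d+1$ and $A_1$ is square and possibly empty. Split $\mathcal E=\mathcal E_0\oplus\mathcal E_1$ accordingly.

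Suppose that $\mathcal R\subset\mathcal E_0$ and that two consecutive cycles are regular. Since $\dim\mathcal E_0=4d+2$, the plane after the first cycle is $\mathcal R'=\mathcal E_0\ominus\mathcal K_d(\mathcal R)$. The relation $\mathcal R'\perp\mathcal K_d(\mathcal R)$ is symmetric in $\mathcal R$ and $\mathcal R'$. Hence the second cycle returns to $\mathcal R$. This is a block rational analogue of the two-periodic behavior of restarted gradient methods studied by Akaike [1] and Forsythe [5].

By Lemma 4.3, the two cycles map $g$ to $Gg$ and $r$ to a multiple of $Hr$. Here $G$ and $H$ are the following operators on $\mathcal R$:
$$
\begin{aligned}
G&=\Pi_{\sigma_2}(\mathcal E_0\ominus\mathcal R)\,\Pi_{\sigma_2}(\mathcal K_d(\mathcal R)),\\
H&=\Pi_{\sigma_1}(\mathcal E_0\ominus\mathcal R)\,B^{-d}\,\Pi_{\sigma_1}(\mathcal K_d(\mathcal R))\,B^{-d}.
\end{aligned} \tag{4.5}
$$
Each has the form $Z^*Z$ with $Z:\mathcal R\to\mathcal R'$, in the inner product in which its projectors are orthogonal. So both are diagonalizable with nonnegative eigenvalues.

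Let $\lambda(\mathcal R)$ be the largest eigenvalue of $G$. It is less than one, because $\mathcal R'\perp B^{-1}\mathcal R$ implies $\mathcal R\cap\mathcal R'=\{0\}$.

We call $(\sigma_1,\sigma_2,A_0,\mathcal R)$ *admissible* if the following hold:

- $\dim\mathcal K_d(\mathcal R)=4d$, and $G$ and $H$ have simple eigenvalues.
- The two cycles from $(\{0\},r,g)$ are regular for every eigenvector $r$ of $H$ and every eigenvector $g$ of $G$.

Let $E_j=\operatorname{diag}(e_j,e_j)\in\mathbb R^{2n\times2}$, where $e_j$ is the $j$th coordinate vector. We use the same symbol for its range.

**Lemma 4.4.** *For almost every $(\sigma_1,\sigma_2,A_0)$ with $\sigma_1>\sigma_2>\|A_0\|$, the quadruple $(\sigma_1,\sigma_2,A_0,E_1)$ is admissible.*

*Proof.* We first show that one admissible point suffices. Clear the denominators in (4.2), and multiply together the Gram determinants of the generators of the $\mathcal T^j$ and the squared norms of both parts of the $r^j$. This gives a polynomial in $(\sigma_1,\sigma_2,A_0,r,g)$ that is nonzero exactly when both cycles are regular.

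The entries of $G$ and $H$ are rational in the parameters. Choose coordinates on $E_1$ in which the four eigenvectors at the admissible point have the form $(1,\xi)^T$. Their slopes $\xi$ are the roots of two quadratics with rational coefficients. Multiply the above polynomial over the four pairs of roots, and then by the two discriminants. By symmetry, the result is a rational function of the parameters. It is nonzero at the admissible point, and hence almost everywhere. The condition $\dim\mathcal K_d(E_1)=4d$ then also holds almost everywhere.

*Choice of the point.* Take $A_0$ tridiagonal with diagonal $(a,0,\dots,0)$. For $a=0$, the restriction of $C$ to $\mathcal E_0$ is the direct sum of two Jacobi matrices of order $n$ with zero diagonals. Each corresponds to a path through $E_1,\dots,E_n$, and their off-diagonal entries can be chosen independently. Choose them as $(1,\dots,1)$ and $(2,1,\dots,1,\frac12)$. Both products equal one. With $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, counting paths gives, for every $a$,
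$$
E_n^TC^jE_1=0\quad(j<2d),\qquad E_n^TC^{2d}E_1=I,\qquad E_n^TC^{2d+1}E_1=aX. \tag{4.6}
$$

Put $\gamma=1/\sigma_1$. We rescale $B$ to $I-\gamma C$ and $\Gamma$ to $\sigma_1\Gamma$, which changes no directions, and study $\gamma\to0$. With $D=I-\gamma^2C^2$, partial fractions give
$$\mathcal K_d(E_1)=D^{-d}(E_1+\dots+E_{2d}).$$
Thus $F=D^dE_n$ is a basis of $\mathcal R'$, and $G$ is continuous at $\gamma=0$.

*Eigenvectors of $G$.* At $\gamma=a=0$, the matrix $G$ is diagonal. For a Jacobi matrix with off-diagonals $\beta_j$ and resolvent $K$ at $\sigma_2$, the corresponding entry is $K_{1n}^2/(K_{11}K_{nn})>0$. By Cramer's rule, its reciprocal is
$$
\sigma_2^{4d}-\Big(\beta_1^2+\beta_{2d}^2+2\sum_{1<j<2d}\beta_j^2\Big)\sigma_2^{4d-2}+\cdots.
$$
Fix $\sigma_2$ so large that the two entries differ. Each eigenvector $g$ then lies on a single path.

Project $g$ successively with $\Pi_{\sigma_2}(E_1+\dots+E_j)$ for $j\le 2d$, and then with the analogous projectors starting from $E_n$. Each vector obtained lies in some $E_i$ and on the same path as $g$. It is nonzero because $Gg\ne0$. Its two coordinates $\alpha_1,\alpha_2$ in $E_i$ therefore satisfy
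$$
\alpha_1^2\ne\alpha_2^2. \tag{4.7}
$$
Fix a small $a\neq0$ for which (4.7) and the simplicity of the eigenvalues persist.

*Eigenvectors of $H$.* In the basis $E_1$,
$$
H=(E_1^TB^{-1}E_1)^{-1}\,Y^T(F^TB^{-1}F)^{-1}Y,\qquad Y=F^TB^{-d-1}E_1=E_n^T(I+\gamma C)^dB^{-1}E_1.
$$
The function $(1+x)^d/(1-x)$ differs from $2^d/(1-x)$ by a polynomial of degree $d-1$. So (4.6) gives $Y=2^d\gamma^{2d}(I+\gamma aX+O(\gamma^2))$. In addition,
$$E_1^TB^{-1}E_1=I+\gamma aX+O(\gamma^2),\qquad F^TB^{-1}F=I+O(\gamma^2).$$
Hence $H$ is a positive multiple of $I+\gamma aX+O(\gamma^2)$. For small $\gamma>0$ its eigenvalues are simple, and its eigenvectors tend to the mixed vectors $(1,\pm1)^T$.

*Regularity.* In a step with $r$ mixed and $g\in\operatorname{span}\{r,Jr\}$, write $\Gamma\hat w=c_1r+c_2Jr$. Since $r=B\hat w$ and $Jr=BJ\hat w+2\gamma CJ\hat w$,
$$
r^+=2\gamma c_2\,\Pi_{\sigma_1}(\mathcal T^+)\,CJ\hat w.
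$$
Suppose that, as $\gamma\to0$, the space $\mathcal T$ tends to $E_1+\dots+E_{j-1}$ and the normalized $r$ tends to a mixed vector in $E_j$. Then $\mathcal T^+$ tends to $E_1+\dots+E_j$. The vector $\Pi_{\sigma_1}(\mathcal T^+)CJ\hat w$ tends to a mixed vector in $E_{j+1}$. Finally, $c_2\to\alpha_1^2-\alpha_2^2$, which is nonzero by (4.7).

By induction, the first cycle is regular for small $\gamma>0$. The same argument, run from $E_n$ back to $E_1$, applies to the second cycle. ∎

### 4.3. Stability and the choice of starting vectors

For a plane $\mathcal R\subset\mathcal E$, let $\rho(\mathcal R)=\|P_{\mathcal E_1}P_{\mathcal R}\|$.

**Lemma 4.5.** *Let $(\sigma_1,\sigma_2,A_0,\mathcal R_*)$ be admissible. Assume that for some $\kappa<1$,*
$$
\rho(\Psi^2(\mathcal R))\le\kappa\rho(\mathcal R)\qquad\text{for all planes }\mathcal R\text{ near }\mathcal R_*. \tag{4.8}
$$
*Then for all $\tau>\sigma_1$ and $\eta>0$, there is a nonempty open set of starting pairs on which the limits (4.1) exist, lie in $(0,1)$, and are within $\eta$ of $\lambda(\mathcal R_*)^{1/(2L)}$.*

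*Proof.* *A trapping region.* Consider a searching space at the beginning of a cycle, with state $(\{0\},r,g)$ and $r$ mixed. By Theorem 2.1, $g$ lies exactly in $\mathcal R=\operatorname{span}\{r,Jr\}$.

Let $\bar{\mathcal R},\bar r,\bar g$ be the projections onto $\mathcal E_0$, and suppose that $\bar{\mathcal R}$ is near $\mathcal R_*$. Expand $\bar r$ and $\bar g$ in unit eigenvectors of the operators $H$ and $G$ of $\bar{\mathcal R}$, respectively. Let $\xi$ be the larger modulus of the two ratios of subdominant to dominant coefficient.

Suppose that $\operatorname{dist}(\bar{\mathcal R},\mathcal R_*)$, $\xi$, $\rho$ and $\delta$ are small, and that $\varepsilon\le\delta^2$. The two limiting cycles from the dominant eigenvectors in $\mathcal R_*$ are regular. Along them $g$ never vanishes, because $\lambda(\mathcal R_*)>0$. We can therefore apply Lemma 4.2 in $2L$ consecutive steps. Each step satisfies
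$$
\delta^+\asymp\delta,\qquad\varepsilon^+\asymp\varepsilon\delta^2. \tag{4.9}
$$
These relations preserve (4.3), since $\sigma_1-\theta_1\lesssim\varepsilon^2$.

After normalization, the limiting iterations from $(r,g)$ and from $(\bar r,\bar g)$ differ by $O(\rho)$. Mark the values after the two cycles by a prime, and increase $\kappa<1$ if necessary. By (4.5) and (4.8),
$$
\begin{aligned}
\delta'/\delta&=\lambda(\bar{\mathcal R})+O(\xi+\rho+\delta),&\rho'&\le\kappa\rho+O(\delta),\\
\xi'&\le\kappa\xi+O(\rho+\delta),&\operatorname{dist}(\bar{\mathcal R}',\bar{\mathcal R})&=O(\rho+\delta).
\end{aligned}
$$
As long as these relations hold, $\delta$, $\rho$ and $\xi$ decay geometrically, and the total displacement of $\bar{\mathcal R}$ is bounded by a multiple of the initial $\rho+\delta$. So they hold forever if the four initial quantities are small enough.

In that case $\bar{\mathcal R}$ converges to a plane $\mathcal R_\infty$ as close to $\mathcal R_*$ as we wish, and $\delta_k^{1/k}\to\lambda(\mathcal R_\infty)^{1/(2L)}$. By (4.9),
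$$
\log\varepsilon_k=2\sum_{j<k}\log\delta_j+O(k)=\frac{k^2}{2L}\log\lambda(\mathcal R_\infty)+o(k^2).
$$

*A searching space in this region.* Let $r,g\in\mathcal R_*$ be dominant unit eigenvectors of $H$ and $G$. Denote upper and lower parts by the superscripts $U$ and $V$. Perturb $g$ slightly within $\mathcal R_*$ so that
$$
r^U=p\,g^U,\qquad r^V=q\,g^V,\qquad\sigma_1p\ne\sigma_2q,\qquad\sigma_1q\ne\sigma_2p \tag{4.10}
$$
for some scalars $p,q$. For small $b>0$ and $0<a\le b^3$, put
$$
y_1=z_1+a(C-\sigma_1I)^{-1}r,\qquad y_2=z_2+b(C-\sigma_2I)^{-1}g,
$$
with the inverses taken on $\mathcal E$. Let $\mathcal D=\operatorname{span}\{y_1,y_2,Jy_1,Jy_2\}$.

This space is within $O(b)$ of $\mathcal E^\perp$, so (3.1) and (3.7) hold. Its Ritz vectors are $x_1=y_1+O(a)$, by (3.2), and $x_2=y_2+O(b)$. Since $(I-P_{\mathcal D})CP_{\mathcal D}=O(b)$, we obtain
$$r_1=ar+O(ab),\qquad r_2=bg+O(b^2).$$
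Fix $b$ so small that these data satisfy the conditions of the trapping region with strict inequalities.

*Reaching this space in one iteration.* Let
$$
s=y_1^U-\tfrac abq\,y_2^U,\qquad t=y_1^V-\tfrac abp\,y_2^V.
$$
Then
$$
At=\sigma_1y_1^U-\tfrac ab\sigma_2p\,y_2^U,\qquad A^Ts=\sigma_1y_1^V-\tfrac ab\sigma_2q\,y_2^V.
$$
By (4.10), $\mathcal D=\operatorname{span}\{s,At\}\oplus\operatorname{span}\{t,A^Ts\}$.

For $\vartheta$ near $1$, let $y=(s^T,\vartheta t^T)^T$, and let $u_0,v_0$ be the normalized parts of $(\tau I-C)y$. At $a=0$ we have $u_0=u_1$, $v_0=v_1$ and
$$u_0^Ts-\vartheta v_0^Tt=(1-\vartheta)/\sqrt2.$$
For small $a$, the intermediate value theorem thus gives a $\vartheta$ with $u_0^Ts=\vartheta v_0^Tt\ne0$ and $u_0^TAv_0>0$.

For this starting pair, $P_{\mathcal W_0}y=cx$, where $c\neq0$ and $x$ is the leading Ritz vector of $\mathcal W_0$. Since $(\tau I-C)y\in\mathcal W_0$, the vector $y/c-x$ is the unique solution of (2.1). Hence $\mathcal W_1=\mathcal D$. By continuity, all nearby starting pairs also enter the trapping region. ∎

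### 4.4. Proof of Theorem 4.1

(i) Here $A_1$ is empty, so (4.8) holds trivially. By Lemma 4.4, almost every list of singular values is realized by an admissible quadruple. Otherwise the matrices $A_0$ with the exceptional singular values would give a set of inadmissible parameters of positive measure. Orthogonal invariance and Lemma 4.5 prove (i).

(ii) Start with $\sigma_i=s_i$ for $i\le3$. We construct a plane for which the Chebyshev bound is attained.

Let $0=\xi_0<\dots<\xi_d=\sigma_3$ be the points of $[0,\sigma_3]$ where $|\varphi|=1$. Put
$$
Z=[\,0,\ \operatorname{diag}(\xi_1,\dots,\xi_d)\,]\in\mathbb R^{d\times(d+1)},\qquad A_0=Z\oplus Z^T.
$$
Let $A_1$ have order $N-k_{\max}-1$, with singular values in $(0,\sigma_3)$ different from all the $\xi_i$.

Define $c\in\mathbb R^{d+1}$ by $c_i^2=\varpi_i(\sigma_1^2-\xi_i^2)$, where $\varpi_0=\varpi_d=\frac12$ and $\varpi_i=1$ otherwise. Let $\mathcal R_*$ be spanned by $c$ placed in the right space of the block $Z$ and by $c$ placed in the left space of the block $Z^T$. These two vectors generate orthogonal cyclic subspaces of $C$, each of dimension $2d+1$. Therefore $\mathcal R_*+\mathcal K_d(\mathcal R_*)=\mathcal E_0$.

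Both spectral measures are symmetric, with mass $c_i^2$ on $\{\pm\xi_i\}$. For $1\le j\le d$, the even part of $(\sigma_1\mp x)^{-j}$ has the form $\pi(\psi(x))/(\sigma_1^2-x^2)$, where $\pi$ is a polynomial of degree less than $d$. The discrete orthogonality of $T_d$ at its extreme points gives
$$\sum_{i=0}^d\varpi_i\,\varphi(\xi_i)\,\pi(\psi(\xi_i))=0.$$
Hence $\varphi(C)\mathcal R_*\perp\mathcal K_d(\mathcal R_*)$, and so $\Psi(\mathcal R_*)=\varphi(C)\mathcal R_*$.

By (3.10), the projector $\Pi_{\sigma_2}(\mathcal K_d(\mathcal R_*))$ acts on $\mathcal R_*$ as $\varphi(C)/\varphi(\sigma_2)$. Since $\varphi(C)^2=I$ on $\mathcal E_0$, the same statements hold for the plane $\varphi(C)\mathcal R_*$. Consequently,
$$
G=\varphi(\sigma_2)^{-2}I,\qquad\lambda(\mathcal R_*)^{1/(2L)}=\omega.
$$

It remains to verify (4.8). Let $F_0$ be an orthonormal basis of $\mathcal R_*$. Consider a plane $\mathcal R$ with basis $F_0+F_1$, where the columns of $F_1$ are small and lie in $\mathcal E_1$. The columns of $\varphi(C)(F_0+F_1)$ lie in $\mathcal R+\mathcal K_d(\mathcal R)$, and they are orthogonal to $\mathcal K_d(\mathcal R)$ up to $O(\|F_1\|^2)$. Using this twice shows that $\Psi^2(\mathcal R)$ has a basis
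$$F_0+\varphi(C)^2F_1+O(\|F_1\|^2).$$
On $\mathcal E_1$ we have $\|\varphi(C)\|<1$, so the derivative of $\Psi^2$ in the directions $F_1$ is a strict contraction.

Near this point, $\Psi^2$ is smooth in the plane and in the parameters, and it fixes the planes contained in $\mathcal E_0$. Hence (4.8) holds for all nearby parameters.

Finally, change the orthonormal bases so that $\mathcal R_*=E_1$. Lemma 4.4 provides admissible parameters arbitrarily close to the present ones. Both $\lambda(\mathcal R_*)$ and $\omega$ are continuous in the parameters, so Lemma 4.5 proves (ii). ∎

### 4.5. A fixed target

The analysis in [10] uses a fixed shift. The two methods differ in that case too.

**Corollary 4.6.** *Let $A$ be one of the matrices obtained in Theorem 4.1, with $m=k_{\rm new}=2$ and $L$ even. There are constants $c_1,c_2>0$ with the following property. For every sufficiently small $h>0$ and the fixed shift $\tau=\sigma_1+h$, there is a nonempty open set of starting pairs on which:*

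*(i) JDSVD satisfies $\varepsilon_{k+1}\le c_1h\,\varepsilon_k$ for all $k\ge1$;*

*(ii) JDSVD-V needs at least $c_2\sqrt{\log(1/h)}$ iterations to reach $\varepsilon_k\le c_1h\,\varepsilon_1$.*

*Proof.* Use the starting pairs of Lemma 4.5. There $b$ is independent of $\tau$, and we may take $a$ so small that $\varepsilon_1^2<h$. Then (3.5) with $m=1$ gives (i).

For JDSVD-V, the trapping argument remains valid as long as $\delta_k^3\ge h$. By (4.9), this covers $\gtrsim\log(1/h)$ iterations, during which $\log(\varepsilon_1/\varepsilon_k)\lesssim k^2$. This gives (ii). ∎

**Remark 4.7.** These results do not contradict the conditional estimate in [10]. They show that its hypothesis can fail permanently. In Theorem 4.1, $\|r_2\|$ decays linearly and $\|r_1\|$ superlinearly, so the two are not comparable. Yet the second triplet can be arbitrarily accurate from the first iteration on, and $\sigma_2$ can be arbitrarily close to $\sigma_1$. Acceptance tests with fixed tolerances, such as those in [10], therefore do not exclude these runs.

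## 5. Conclusions

We have analyzed the outer convergence of JDSVD-V for a simple largest singular value, with exact solves and Ritz value shifts. Once the cluster has been identified, and for cycles of at least two steps, the residual norm is at most $(\omega+o(1))^{k^2}$. For two projected and retained triplets and even cycle length, this bound is sharp on open sets of starting pairs. On those sets, reaching a tolerance $\varepsilon_{\rm out}$ takes $\Theta(\sqrt{\log(1/\varepsilon_{\rm out})})$ outer iterations, against $O(\log\log(1/\varepsilon_{\rm out}))$ for JDSVD. Choosing $u_0=Av_0/\|Av_0\|$ costs one matrix-vector product and restores cubic convergence under exact solves.

We have not estimated the size of these open sets, or proved sharpness for $m>2$. Interior targets and the low inner accuracies used in practice [9] are also outside the present analysis.
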